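# Hexagonal Frequency Reuse Emerges in Dense Spatial Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider slotted ALOHA over $K$ collision channels of equal quality, where users within unit distance interfere. We assume that $K$ is large and that the users are spread evenly, with a density $\lambda$ of order at least $K^2$, over a disc of radius at least $K$. We determine the asymptotic value and shape of the proportionally fair optimum. The largest geometric mean of the normalized rates is $\frac{2}{\sqrt3\,e\lambda}\big(K-2\sqrt K+O(K^{1/4})\big)$, and the error term is $O(1)$ when $K$ is a perfect square. This holds even if users may hop or transmit on any number of channels, and one fixed channel per user attains it. Every strategy profile within a factor $1-o(K^{-1/2})$ of the optimum is a honeycomb: up to a vanishing error, each channel is used on regular hexagons of width $K^{-1/2}$ that are locally arranged in a triangular lattice. Selfish users with a suitable common attempt probability reach such a profile by noisy best response, without exchanging messages. The time needed depends on $K$, $\lambda$ and the confidence level, but not on the radius. The gain over random channel selection tends to $2\pi/\sqrt3\approx3.63$.

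***Index Terms***—Slotted ALOHA, proportional fairness, frequency reuse, crystallization, Nash equilibrium, log-linear learning.

## I. Introduction

Wireless networks reuse scarce spectrum in two very different ways. In a cellular system, a planner divides the plane into hexagons and repeats each channel at regular distances [2]. An open system has no planner and no cells, and its users contend by random access. In this paper we show that, in a dense planar network with many channels, optimizing random access produces the cellular plan.

Consider $N$ users that share $K$ collision channels by slotted ALOHA. A transmission succeeds if no nearby user transmits on the same channel in the same slot. Each user chooses its channels and attempt probabilities. The network is judged by the sum of the logarithms of the rates, that is, by proportional fairness. Nothing in this description mentions cells, base stations or a preferred direction.

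### A. Distributed Learning and the Efficiency of Spectrum Access

Cohen, Nedić and Srikant [1] developed two learning algorithms for this model. In the first, selfish users play best responses and reach a Nash equilibrium. In the second, users that hold one channel each exchange messages, play noisy best responses, and approach the proportionally fair optimum.

These results establish convergence, but say little about the operating point that is reached. The efficiency guarantee in [1], proved for regular graphs, is a gain between $1$ and $e$ over random channel selection. It tends to $1$ as the degree grows with $K$ fixed. That paper leaves proportional fairness with several channels per user open, and asks about the efficiency of equilibria and the convergence time. We study these questions for the type of network simulated there (users spread over a disc, a fixed interference range, equal channels) when the network is large and dense.

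### B. Main Results

We measure a strategy profile by its *effective number of channels* $J$. This is the geometric mean of the normalized rates, multiplied by $\sqrt3\,e\lambda/2$. All results assume that $K$ is large and that the users are spread evenly at scale $1/K$ over a disc of radius at least $K$ (Assumption 1). Except in Section III-E, each user sees channels of equal quality.

We first examine the cooperative setting, which contains our main contribution.

(i) No random access profile has $J>K-2\sqrt K+C$, where $C$ is an absolute constant (Theorem 1). This covers any number of radios, independent channel hopping, and arbitrary attempt probabilities. For square $K$, the classical hexagonal plan matches the bound up to an additive constant. For other $K$ the gap is $O(K^{1/4})$. In this regime, therefore, the multi-channel problem left open in [1] has an explicit asymptotic solution that uses one channel per user.

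(ii) The honeycomb is forced (Theorem 2). If $J\ge K-2\sqrt K-o(\sqrt K)$, then almost every user obtains almost all of its rate from the channel of the unique cell that contains it. The cells are regular hexagons of width $K^{-1/2}$, and the six sides of a typical cell face six cells of the same channel at distance about $1$.

Second, we examine the non-cooperative setting.

(iii) With a suitable common attempt probability, the best Nash equilibrium has $J=K-2\sqrt K+O(K^{1/4})$. With another, every equilibrium is within a factor $2\pi/\sqrt3+o(1)$ of the optimum. This factor is tight, and random channel selection loses at least as much (Theorem 3).

(iv) Selfish noisy best response, which uses only channel sensing, produces the honeycomb in a time that does not depend on the radius of the network (Theorem 4).

### C. Related Work

**Proportional Fairness in ALOHA Networks.** The single-channel problem was solved by Kar, Sarkar and Tassiulas [3], and was studied on Poisson networks in [5]. Gibbs sampling algorithms for several channels appear in [4], [1], and bounds on the price of anarchy in [6]. These works do not identify the value or the geometry of the multi-channel optimum in the plane.

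**Spectrum Access as a Graph Coloring Problem.** McDiarmid and Reed [7] and McDiarmid [8] showed that circle packing gives the leading term of the chromatic number of dense, evenly spread unit disc graphs. Kang, Müller and Sereni [9] extended this to improper colorings. Sütő [10] showed that penetrable discs have ground states in which particles pile up on the sites of a close-packed lattice. These are the closest earlier results, and our leading term has the same origin. The leading term treats cells as points and says nothing about their shape. The shape is decided at relative order $K^{-1/2}$, and our upper bound is accurate to relative order $K^{-1}$ for square $K$.

**Honeycomb and Crystallization Theorems.** Hexagons are optimal in several packing and partition problems [11]–[13], and triangular lattices are optimal for certain particle energies [14], [15]. There the cells or particles are part of the problem. Here a channel may be spread over the plane in any manner, so the existence of cells must itself be proved. We extract them with the random greedy proof of the Caro–Wei inequality [16], charging errors to induced paths in the spirit of [17]. We then use Fejes Tóth's bound on Voronoi cells.

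**Log-Linear Learning.** The stationary law of noisy best response is due to Blume [18]. Our time bound uses the free energy method of Holley [19]. Related arguments appear in [20] and, for coordination games on amenable graphs, in [21]. We claim no novelty for that method.

Section II describes the model. Sections III and IV treat the cooperative and non-cooperative settings, and Section V concludes. The main geometric estimate is proved in the Appendix.

## II. Network Model

Users $1,\dots,N$ are located at points $z_1,\dots,z_N$ of a disc $\Omega$ of radius $L$. We write $|\cdot|$ for area, cardinality or Euclidean length, as appropriate, and $\lambda=N/|\Omega|$ for the density. The neighbors of user $n$ are $\mathcal I_n=\{i\ne n:|z_i-z_n|\le1\}$.

**Assumption 1.** *We have $L\ge K$. Moreover, $\Omega$ can be partitioned into measurable patches $\Omega_1,\dots,\Omega_N$ of equal area such that every point of $\Omega_n$ is within distance $\delta=1/K$ of $z_n$.*

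Comparing areas gives
$$\lambda\ge K^2/\pi,\qquad |\mathcal I_n|+1\le\pi\lambda(1+\delta)^2. \tag{1}$$
Throughout, $K$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. For independent uniform positions, the required partition exists with high probability once $\lambda\ge CK^2(\log N)^{3/2}$, by the matching theorem in [22].

In each slot every user transmits on a random set of channels, independently of the other users. A *strategy profile* is an array $\sigma=(p_{nk})\in[0,1]^{N\times K}$, where $p_{nk}$ is the probability that user $n$ transmits on channel $k$. The success probabilities and rates are
$$v_{nk}=\prod_{i\in\mathcal I_n}(1-p_{ik}),\qquad R_n=u_n\sum_{k=1}^K p_{nk}v_{nk},$$
where $u_n>0$ is the collision-free rate of user $n$. This includes the model of [1] with any number of channels per user. A profile is *single-channel* if each user $n$ transmits only on one channel $k_n$.

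The *width* of a regular hexagon is the distance between opposite sides. Let $H=\sqrt3/2$, so that a hexagon of width $w$ has area $Hw^2$. Proportional fairness amounts to maximizing
$$J(\sigma)=eH\lambda\Big(\prod_{n=1}^N R_n/u_n\Big)^{1/N}.$$
When all rates are positive, we define the *share* of channel $k$ in the rate of user $n$, and the corresponding local load, by
$$q_{nk}=\frac{u_np_{nk}v_{nk}}{R_n},\qquad S_{nk}=q_{nk}+\sum_{i\in\mathcal I_n}q_{ik}.$$
Thus $\sum_kq_{nk}=1$. Finally, let $\Gamma_K=1$ if $K$ is a perfect square, and $\Gamma_K=K^{1/4}$ otherwise.

## III. The Proportionally Fair Optimum: A Cooperative Setting

### A. A Hexagonal Allocation

We begin by adapting the classical plan [2] to our model.

**Proposition 1.** *Under Assumption 1, there is a single-channel profile with a common attempt probability $P^*\in(0,1)$, depending only on $K$ and $\lambda$, such that*
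$$eH\lambda R_n/u_n\ge K-2\sqrt K-C\Gamma_K\quad\text{for every }n.$$

*Proof.* For an integer $m\ge2$, tile the plane by regular hexagons of width $w_m=(1+3\delta)/(m-1)$. Their centers form a triangular lattice $\Lambda$. Assign one channel to each of the $m^2$ cosets of $m\Lambda$. Every nonzero vector of $\Lambda$ has a component of at least $w_m$ along some side normal. Hence distinct cells with the same channel are at least $(m-1)w_m=1+3\delta$ apart.

Let $m_1=\lfloor\sqrt K\rfloor$ and $m_2=\lfloor\sqrt{K-m_1^2}\rfloor$. Superimpose the tilings with parameters $m_1$ and $m_2$, on disjoint sets of channels, and put $J_i=(m_i-1)^2$. If $m_2\le1$, omit the second tiling and put $J_2=0$. Since $K\le m_1^2+m_2^2+2m_2$,
$$J_0:=J_1+J_2\ge K-2\sqrt K-4m_2 .$$
Here $m_2\le\sqrt2K^{1/4}$, and $m_2=0$ for square $K$.

Assign to each cell $G$ of tiling $i$ the fraction $(J_i/J_0)\lambda|\Omega_n\cap G|$ of user $n$. Each user is then fully assigned, and each cell receives a total of at most
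$$\bar n=\big\lceil H\lambda(1+3\delta)^2/J_0\big\rceil .$$
By the integrality of bipartite flows, each user can be assigned to a single cell that meets its patch, with at most $\bar n$ users per cell. Every user is within $\delta$ of its cell. Therefore users of distinct cells with the same channel are not neighbors.

With $P^*=1/\bar n$ we obtain $R_n/u_n\ge P^*(1-P^*)^{\bar n-1}\ge1/(e\bar n)$. By (1), $\bar n=(H\lambda/J_0)(1+O(1/K))$, which completes the proof. ∎

### B. Reduction to a Single Channel

The first step toward a converse eliminates the attempt probabilities. Terms with $q_{nk}=0$ are omitted from sums weighted by $q_{nk}$.

**Lemma 1.** *Under Assumption 1, every profile with positive rates satisfies*
$$\log J\le\log(H\lambda)-\frac1N\sum_{n,k}q_{nk}\log S_{nk}+\frac CK. \tag{2}$$

*Proof.* By the definition of the shares, $\log(R_n/u_n)=\sum_kq_{nk}\log(p_{nk}v_{nk}/q_{nk})$. Summing over $n$ and using the symmetry of interference, with $0\log0=0$, gives
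$$\sum_n\log\frac{R_n}{u_n}=\sum_{n,k}\Big[q_{nk}\log\frac{p_{nk}}{q_{nk}}+(S_{nk}-q_{nk})\log(1-p_{nk})\Big].$$
A bracket with $q=0$ is nonpositive. A bracket with $q>0$ is maximized at $p=q/S$, where it is at most $-q\log S-q+q^2/S$.

Cover $\Omega$ by at most $C|\Omega|$ squares of side $1/2$. Users in one square are mutual neighbors, so for each $k$ they contribute at most $1$ to $\sum_nq_{nk}/S_{nk}$. Hence $\sum_{n,k}q_{nk}^2/S_{nk}\le CK|\Omega|\le CN/K$, by (1). ∎

The right side of (2) is a sum over channels. The next proposition bounds each term and describes the cases of near equality.

**Definition 1.** In a family of regular hexagons, a member with center $o$ is *$\rho$-surrounded* if, for each of its six outward unit side normals $\nu$, some member has its center within distance $\rho$ of $o+\nu$.

**Proposition 2.** *There are absolute constants $w_0,C_1,C>0$ with the following property. Let $0<w\le w_0$ and $a=Hw^2$. Let $\mu$ be a measure with density at most $1$, supported in a disc of radius $\ell$, and let $n_0=\pi(\ell+1)^2/H$. Let $D(x)$ be the $\mu$-measure of the closed unit disc centered at $x$. Define $\gamma$ by*
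$$\Phi(\mu):=\frac1a\int\Big(1-\log\frac{D}{a}\Big)d\mu=n_0\big(1-2w+C_1w^2-\gamma w\big). \tag{3}$$
*Then $\gamma\ge w$. Moreover, there is a family of at most $n_0$ regular hexagons of width $w$, with centers at least $1-Cw$ apart, whose $Cw$-surrounded members have total $\mu$-measure at least $an_0(1-C\sqrt\gamma)$.*

*Proof.* The proof is given in Appendix B. ∎

To interpret (3), suppose that $\mu$ consists of small clusters of mass $a$ that do not interfere. Then $\Phi$ counts the clusters. The proposition says that each cluster uses up an area of about $H(1+w)^2$ or more, and that allowing interference between clusters helps only at order $w^2$.

### C. The Optimal Rate

**Theorem 1.** *Under Assumption 1,*
$$K-2\sqrt K-C\Gamma_K\ \le\ \max_\sigma J(\sigma)\ \le\ K-2\sqrt K+C .$$
*The lower bound is attained by a single-channel profile with a common attempt probability.*

*Proof.* The lower bound is Proposition 1. For the upper bound we may assume that all rates are positive.

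Dilate the plane by $1/\tau$, where $\tau=1-2\delta$, and mark dilated objects by primes. Each patch $\Omega_n'$ has area $1/\lambda'$, where $\lambda'=\tau^2\lambda$. Put $w=1/(\tau\sqrt K)$ and $a=Hw^2$, so that $\lambda'a=H\lambda/K$.

Let $\mu_k$ have density $q_{nk}$ on $\Omega_n'$, and let $D_k,\gamma_k$ be its quantities in Proposition 2, with $\ell=L/\tau$. The measures $\mu_k$ add up to Lebesgue measure on $\Omega'$. If two dilated patches contain points within distance $1$, their users are neighbors. Thus $S_{nk}\ge\lambda'D_k(y)$ for all $y\in\Omega_n'$, and (2) gives
$$\log\frac JK\le-\frac1{|\Omega'|}\sum_k\int\log\frac{D_k}a\,d\mu_k+Cw^2=\frac a{|\Omega'|}\sum_k\Phi(\mu_k)-1+Cw^2 .$$
Since $L\ge K$,
$$1\le aKn_0/|\Omega'|\le1+Cw^2. \tag{4}$$
Writing $\bar\gamma=K^{-1}\sum_k\gamma_k>0$, we obtain from (3) that
$$\log(J/K)\le-2w+Cw^2-\bar\gamma w. \tag{5}$$
Exponentiating proves the upper bound. ∎

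### D. Structure of Near-Optimal Profiles

**Theorem 2.** *Under Assumption 1, let $\sigma$ be any profile with $J(\sigma)\ge K-2\sqrt K-\Gamma$, where $1\le\Gamma\le\sqrt K$. Put $\eta=\sqrt\Gamma\,K^{-1/4}$. Then there are families $\mathcal H_1,\dots,\mathcal H_K$ of regular hexagons of width $K^{-1/2}$ with the following properties.*

*(a) Centers within one family are at least $1-C/\sqrt K$ apart.*

*(b) Let $\mathcal N^*$ consist of the users $n$ that lie in exactly one hexagon of the $K$ families, say a member of $\mathcal H_{\kappa(n)}$, and whose hexagon is $(C/\sqrt K)$-surrounded in that family. Then*
$$\sum_{n\in\mathcal N^*}q_{n,\kappa(n)}\ge(1-C\eta)N .$$

*In particular, in a single-channel profile, all but $C\eta N$ users belong to $\mathcal N^*$ and use the channel of their hexagon.*

*Proof.* We keep the notation of the previous proof. The hypothesis gives $\log(J/K)\ge-2w-C\Gamma w^2$, so (5) yields $\sqrt{\bar\gamma}\le C\eta$. Let $\mathcal H_k$ be the family that Proposition 2 provides for $\mu_k$. Its members are disjoint. By (4) and the concavity of the square root,
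$$\sum_k\ \sum_{G\in\mathcal H_k\text{ surrounded}}\mu_k(G)\ge(1-C\eta)|\Omega'| .$$

Each patch lies within $O(w^2)$ of its user. Hence at most $Cw\lambda'a$ users lie that close to the boundary of a given hexagon $G$. It follows that $G$ contains at most $(1+Cw)\lambda'a$ users, and that
$$\sum_{n:\,z_n'\in G}q_{nk}\ge\lambda'\mu_k(G)-Cw\lambda'a .$$

Let $t_n$ be the number of hexagons that contain user $n$. Let $q_n^*\le1$ be its total share on the channels of the surrounded ones. There are at most $Kn_0$ hexagons, and $w\le C\eta$. Therefore
$$\sum_nt_n\le(1+C\eta)N,\qquad\sum_nq_n^*\ge(1-C\eta)N .$$
The second inequality shows that at most $C\eta N$ users have $t_n=0$. The first then shows that at most $C\eta N$ users have $t_n\ge2$. Removing these users and undoing the dilation completes the proof. ∎

**Remark 1.** For an optimal profile, $\eta=O(K^{-1/8})$, and $\eta=O(K^{-1/4})$ for square $K$. The same holds for the best single-channel profile, which is the target of the cooperative algorithm in [1]. Proposition 1 bounds the rate of every user, and the minimum is at most the geometric mean. Theorems 1 and 2 therefore also hold for max-min fairness of the normalized rates.

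### E. Frequency-Selective Fading

Confining a user to the channels of its cell might seem to sacrifice channel diversity. To leading order it does not. In this subsection only, let $R_n=\sum_ku_n(k)p_{nk}v_{nk}$, where the $u_n(k)$ are i.i.d. with a fixed law and $\mathbb E|\log u_n(k)|<\infty$. Let $\zeta(j)=\mathbb E\log\max_{k\le j}u_n(k)$.

**Proposition 3.** *Suppose that $\zeta(2j)-\zeta(j)\to0$, as is the case for bounded rates. Under Assumption 1, as $K\to\infty$,*
$$\frac1N\,\mathbb E\max_\sigma\sum_n\log R_n=\zeta(K)+\log\frac K{eH\lambda}+o(1).$$

*Proof.* For the upper bound, replace each $u_n(k)$ by $\max_ku_n(k)$ and apply Theorem 1.

For the lower bound, fix $m$ and use the construction of Proposition 1 with one tiling. Each cell holds at most $\bar n=\lceil H\lambda(1+3\delta)^2/(m-1)^2\rceil$ users. Give each coset $j=\lfloor K/m^2\rfloor$ channels. Each user takes the best channel of its cell, breaking ties at random, and attempts with probability $P=j/\bar n=O(1/K)$. Its expected number of co-channel neighbors is at most $1/P$. Thus
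$$\mathbb E\log R_n\ge\zeta(j)+\log P-1-o(1)=\zeta(K)+\log\frac K{eH\lambda}+2\log\Big(1-\frac1m\Big)-o(1).$$
Letting $m$ grow completes the proof. ∎

## IV. Self-Organization of Selfish Users: A Non-Cooperative Setting

We now consider the distributed rate maximization game of [1], with one channel per user and a common attempt probability $P\in(0,1)$. A user with $d_n$ neighbors on its channel has rate $u_nP(1-P)^{d_n}$. A Nash equilibrium point (NEP) is an allocation in which no user can increase its rate by changing its channel.

Let $E$ be the number of neighboring pairs that share a channel. Then
$$\phi=E\log(1-P)=\frac N2\log J+\text{constant} \tag{6}$$
is an exact potential for the utilities $\log R_n$.

### A. Efficiency of the Nash Equilibria

By *random channel selection* we mean any profile in which $p_{nk}$ does not depend on $k$.

**Theorem 3.** *Under Assumption 1, the following hold.*

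*(i) For $P=P^*$, some NEP has $J\ge K-2\sqrt K-C\Gamma_K$.*

*(ii) For $P=K/(\pi\lambda)$, every NEP has $J\ge HK/\pi-C$.*

*(iii) Random channel selection has $J\le HK/\pi+C$. Moreover, some networks satisfying Assumption 1 have an allocation that is a NEP for every $P$ and has $J\le HK/\pi+C$ for all attempt probabilities.*

*Proof.* (i) A maximizer of $\phi$ is a NEP. By (6), its $J$ is at least that of the allocation in Proposition 1.

(ii) At a NEP, $d_n\le|\mathcal I_n|/K$, as observed in [1]. By (1), $d_n\le(1+\delta)^2/P$ and $P\le1/K$. Hence $R_n/u_n\ge(P/e)(1-C/K)$.

(iii) Under random channel selection with positive rates, $q_{nk}=1/K$ and $S_{nk}=(|\mathcal I_n|+1)/K$. A user at distance at least $1$ from the boundary has $|\mathcal I_n|+1\ge\pi\lambda(1-\delta)^2$. The other users form a fraction $O(1/K)$ of the network and have $|\mathcal I_n|+1\ge\lambda/C$. Lemma 1 now gives the bound.

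For the second statement, partition $\Omega$ into sets of equal area and diameter at most $\delta$. At one point of each set place $K$ users, one on each channel. Assumption 1 holds. A user that changes its channel gains one co-channel neighbor, so this allocation is a NEP. Again $S_{nk_n}=(|\mathcal I_n|+1)/K$, and the same bound follows. ∎

By Theorem 1, the ratio between the optimum and $HK/\pi$ tends to $\pi/H=2\pi/\sqrt3$.

### B. Noisy Best Response

Noise lets the users leave the poor equilibria. Let $P=P^*$ and $\beta=4K\log K$. Each user has an independent Poisson clock of rate $1$. When its clock rings, user $n$ selects channel $k$ with probability proportional to $v_{nk}^{\beta}$. As in [1], we assume that it learns the idle probabilities $v_{nk}$ by sensing. It needs no messages and no position information.

**Theorem 4.** *Under Assumption 1, for every $\epsilon\in(0,1)$ there is $t_0$, depending only on $K$, $\lambda$ and $\epsilon$, such that for every initial allocation and every $t\ge t_0$,*
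$$\Pr\Big(J(\sigma(t))\ge K-2\sqrt K-C\Gamma_K\Big)\ge1-\epsilon-\frac1N .$$
*On this event, $\sigma(t)$ has the structure of Theorem 2 with $\eta=O(K^{-1/8})$.*

*Proof.* The chain is reversible with respect to $\pi_\beta\propto e^{\beta\phi}=e^{-\theta E}$, where $\theta=-\beta\log(1-P^*)$. Let $\mathcal B$ be the set of allocations whose $J$ is less than $e^{-1/K}$ times the maximum over allocations. By (6),
$$\pi_\beta(\mathcal B)\le K^Ne^{-\beta N/(2K)}=K^{-N}.$$
Let $\rho_t$ be the law at time $t$, and let $h(t)=\mathrm{KL}(\rho_t\|\pi_\beta)$. The data processing inequality gives $\rho_t(\mathcal B)\le(h(t)+\log2)/(N\log K)$. By Proposition 1, it suffices to show that $h(t)\le\epsilon N$.

All degrees are at most $\Delta=4\pi\lambda$. Divide the users into blocks by a square grid of side $s\ge1$. By averaging over translations of the grid, we may assume that at most $E_\times=N\Delta/s$ neighboring pairs lie in different blocks. Ignoring these pairs changes $\pi_\beta$ into a product $\bar\pi=\prod_B\bar\pi_B$, with $|\log(\pi_\beta/\bar\pi)|\le\theta E_\times$.

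Relative entropy with respect to a product measure satisfies the tensorization inequality
$$\mathrm{KL}(\rho\|\bar\pi)\le\sum_B\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid\sigma_{B^c})\,\|\,\bar\pi_B\big).$$
Replacing $\bar\pi_B$ by $\pi_\beta(\cdot\mid\sigma_{B^c})$ changes its term by at most $\theta$ times the number of ignored pairs that touch $B$. Hence
$$h(t)\le\sum_B\mathbb E_{\rho_t}\mathrm{KL}\big(\rho_t(\cdot\mid\sigma_{B^c})\,\|\,\pi_\beta(\cdot\mid\sigma_{B^c})\big)+3\theta E_\times. \tag{7}$$

Every finite irreducible reversible chain satisfies a modified logarithmic Sobolev inequality: relative entropy to its stationary law decreases at a rate of at least a positive constant times its value [24]. A block has at most $\lambda(s+2)^2$ users. The chains obtained by freezing all users outside a block therefore belong to a finite list determined by $K$, $\lambda$ and $s$. Let $\alpha>0$ be their smallest constant.

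The generator is the sum of the block generators, so the entropy dissipations of the blocks add. With (7), this gives $h'(t)\le-\alpha\,(h(t)-3\theta E_\times)$. Since $h(0)\le N(\log K+\theta\Delta)$,
$$h(t)/N\le e^{-\alpha t}(\log K+\theta\Delta)+3\theta\Delta/s .$$
Choose first $s$ and then $t_0$ so that each term is at most $\epsilon/2$. ∎

## V. Conclusion

We considered dense, evenly populated planar ALOHA networks with many equal channels. The proportionally fair rate was determined to second order, and every sufficiently good profile was shown to be approximately a honeycomb. Additional radios and independent hopping do not improve either term. Selfish users that sense the channels and play noisy best responses find the honeycomb on their own.

We have not computed the absolute constants, and the time $t_0$ may be very large in $K$ and $\lambda$. The structure theorem is local and approximate; it does not assert exact periodicity. Open directions include the exact optimum for a fixed $K$, convergence in time polynomial in $K$ and $\lambda$, and interference models with gradual path loss.

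## VI. Appendix

### A. Two Geometric Lemmas

Let $B_x$ be the closed unit disc centered at $x$. A *frame* is a sequence of six unit vectors $\nu_1,\dots,\nu_6$ at consecutive angles $\pi/3$, indexed cyclically.

We use the following classical theorem [11]. If the points of a planar set are at mutual distances at least $1$, then every Voronoi cell has area at least $H$. Equality holds only for a regular hexagon of width $1$ centered at its point.

**Lemma 2.** *Let $U$ be a finite set with mutual distances at least $1$. For $x\in U$, let $V_x$ be the intersection of its Voronoi cell with $B_x$, and put $\xi_x=|V_x|-H$. Then $\xi_x\ge0$.*

*If $\xi_x$ is below a sufficiently small absolute constant, then exactly six other points $x_1,\dots,x_6$ of $U$ lie within distance $3/2$ of $x$. With $\varepsilon_x=\sum_j(|x_j-x|-1)$ and a suitable frame,*
$$\varepsilon_x\le4\xi_x,\qquad\xi_x\ge\frac{\varepsilon_x}{4H}-C\varepsilon_x^2,\qquad|x_j-x-\nu_j|\le C\varepsilon_x. \tag{8}$$

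*Proof.* Extend $U$ to a maximal subset of the plane with mutual distances at least $1$. The new Voronoi cell of $x$ is contained in $V_x$, so $\xi_x\ge0$. If $\xi_x=0$, then $V_x$ is a regular hexagon of width $1$, and $U$ contains the points $x+\nu_j$ for some frame. Every further point of $U$ is then at distance at least $\sqrt3$ from $x$.

The area of $V_x$ depends continuously on the boundedly many points within distance $2$ of $x$. By compactness, as $\xi_x\to0$, six of them approach a configuration $x+\nu_j$, and all others lie beyond distance $1.7$. In particular $\varepsilon_x\to0$, and $V_x$ is the hexagon bounded by the six bisectors.

Let $d_j=|x_j-x|$, and let $\theta_j$ be the angle at $x$ between $x_j$ and $x_{j+1}$. The condition $|x_j-x_{j+1}|\ge1$ gives $\theta_j\ge\pi/3-C\varepsilon_x$. Since the angles sum to $2\pi$, we get $|\theta_j-\pi/3|\le C\varepsilon_x$. This proves the last inequality in (8).

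Splitting $V_x$ into six quadrilaterals gives
$$|V_x|=\sum_j\frac{2d_jd_{j+1}-(d_j^2+d_{j+1}^2)\cos\theta_j}{8\sin\theta_j}.$$
At the regular configuration, the derivative in each $d_j$ is $1/(4H)$. The derivatives in the $\theta_j$ are all equal, so the angles contribute nothing at first order. Thus $\xi_x=\varepsilon_x/(4H)+O(\varepsilon_x^2)$. As $4H<4$, the other two inequalities follow. ∎

**Lemma 3.** *Let $F$ be a bounded nonempty set, and fix a frame. Put $g_j=\sup_{y\in F}\langle y,\nu_j\rangle$ and*
$$W=\frac13\sum_jg_j,\qquad c=\frac13\sum_jg_j\nu_j,\qquad r_j=g_j-\frac W2-\langle c,\nu_j\rangle .$$
*Then the polygon $\Pi=\{y:\langle y,\nu_j\rangle\le g_j\text{ for all }j\}$ has area at most $HW^2-\sum_jr_j^2$.*

*Proof.* Each of the six lines touches $\Pi$. Its sides therefore have lengths $(g_{j-1}+g_{j+1}-g_j)/H\ge0$, and
$$|\Pi|=\frac1{\sqrt3}\sum_j(2g_jg_{j+1}-g_j^2).$$
This circulant quadratic form has eigenvalues $1/\sqrt3$, $0$, $-2/\sqrt3$ and $-\sqrt3$ at the frequencies $0$, $\pm1$, $\pm2$ and $3$. The sequences $W/2$ and $\langle c,\nu_j\rangle$ are the components of $(g_j)$ at frequencies $0$ and $\pm1$, and $(r_j)$ is the remainder. The first component contributes $HW^2$, the second contributes $0$, and the remainder contributes at most $-\sum_jr_j^2$. ∎

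### B. Proof of Proposition 2

Write $x\sim y$ if $|x-y|\le1$. We take $w_0$ small enough for all the estimates below.

*Step 1: A random packing.* Let $\psi(t)=t-1-\log t\ge0$. Then
$$\Phi=\int\frac{d\mu}D-\Psi,\qquad\text{where}\quad\Psi=\frac1a\int\psi(a/D)\,d\mu .$$
Both terms are finite, because $D\le\pi$ and each square of side $1/2$ contributes at most $1$ to $\int d\mu/D$.

Let $Z=\{x:a/2\le D(x)\le2a\}$, and let $\mu_Z$ be the restriction of $\mu$ to $Z$. We have $1+t\le C\psi(t)$ outside $[1/2,2]$, and $(t-1)^2\le C\psi(t)$ inside it. Therefore
$$\frac{\mu(Z^c)}a+\int_{Z^c}\frac{d\mu}D+\int_Z\Big(\frac Da-1\Big)^2\frac{d\mu}D\le C\Psi. \tag{9}$$

Let points arrive according to a Poisson process of intensity $d\mu\,dt$ on $\mathbb R^2\times(0,\infty)$. Accept an arriving point $x$ if $B_x$ contains no previously accepted point. Define three sets:

- $U$, the accepted points;
- $U_1\subseteq U$, the points $x$ that arrive before all other points of $B_x$;
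- $U_0=U_1\cap Z$.

The sets $V_x$ of Lemma 2 have disjoint interiors and lie in a disc of radius $\ell+1$. Hence
$$Hn_0\ge H|U|+\sum_{x\in U}\xi_x, \tag{10}$$
and in particular $|U|\le n_0$.

We compute expectations by the Mecke formula [23]. It expresses the expected sum over tuples of distinct Poisson points as an integral against the product intensity, with the tuple added to the process. A point $x$ arriving at time $t$ belongs to $U_1$ with probability $e^{-tD(x)}$. Thus, for $g\ge0$,
$$\mathbb E\sum_{x\in U_1}g(x)=\int\frac gD\,d\mu. \tag{11}$$
Put $Y=\Psi+\mathbb E|U\setminus U_1|$. Then (9) and (11) give
$$\mathbb E|U|=\Phi+Y,\qquad\mathbb E|U\setminus U_0|\le CY. \tag{12}$$

The quantity $Y$ also controls the normalized measure of induced paths,
$$T=a^{-3}\,\mu_Z^{\otimes3}\{(x,y,z):x\sim y,\ y\sim z,\ x\not\sim z\}.$$
Suppose that such a triple arrives at times $t_1<t_2<t_3$, and that no other point arrives in $B_x\cup B_y\cup B_z$ before $t_3$. Then $x$ is accepted, $y$ is rejected, and $z\in U\setminus U_1$. The point $z$ determines the triple: $y$ is the only earlier point in $B_z$, and $x$ is the only point in $B_y$ earlier than $y$. The union of the three discs has measure at most $6a$, so
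$$Y\ge a^3T\int_0^\infty\frac{t^2}2e^{-6at}\,dt=\frac T{216}. \tag{13}$$

*Step 2: Extracting the cells.* Call $x\in U$ *tame* if $x\in U_0$ and $\xi_x\le32w$. A tame point has six nearby points $x_j$, which we call its *partners*, and a frame, as in Lemma 2. Call $x$ *good* if it and its six partners are tame.

Let $n_1$ be the number of points with $\xi_x>32w$. A disc of radius $3/2$ contains at most $16$ points of $U$, by comparing areas. The number $n_g$ of good points therefore satisfies
$$n_g\ge|U|-16\big(|U\setminus U_0|+n_1\big). \tag{14}$$

For tame $x$, define
$$A_x=\{y\in Z\cap B_x:\ y\not\sim x_j\text{ for }j=1,\dots,6\}.$$
This set contains $x$, and it lies within distance $Cw$ of $x$. Indeed, let $y\in A_x$ and $s=|y-x|\le1$, and choose $\nu_j$ within angle $\pi/6$ of $y-x$. Then
$$|y-x-\nu_j|^2\le1+s^2-\sqrt3s\le1-0.7s .$$
By (8), $1<|y-x_j|\le1-0.35s+Cw$, so $s\le Cw$.

*Step 3: Cells push their partners apart.* For tame partners $x,x'$, let $\nu_{xx'}$ be the unit vector from $x$ toward $x'$, and put
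$$b_{xx'}=a^{-2}\mu^{\otimes2}\{(y,z)\in A_x\times A_{x'}:y\sim z\},$$
$$h_{xx'}=\min\Big\{h\ge0:\ \mu\{y\in A_x:\langle y-x,\nu_{xx'}\rangle>h\}\le a\sqrt{b_{xx'}}\Big\}.$$
We claim that
$$|x-x'|-1\ge h_{xx'}+h_{x'x}-Cw^2. \tag{15}$$

If $y\in A_x$ and $z\in A_{x'}$, then $z-y$ has component $1+O(w)$ along $\nu_{xx'}$ and $O(w)$ across it. Hence $y\not\sim z$ implies
$$1<|x-x'|-\langle y-x,\nu_{xx'}\rangle-\langle z-x',\nu_{x'x}\rangle+Cw^2. \tag{16}$$
Suppose that both thresholds in (15) are positive, and lower each slightly. The parts of $A_x$ and $A_{x'}$ beyond the lowered thresholds have product measure greater than $a^2b_{xx'}$. They therefore contain a pair with $y\not\sim z$, and (16) gives (15) in the limit. If only $h_{xx'}$ is positive, use (16) with $z=x'$, which is at distance greater than $1$ from every point of $A_x$. The opposite case is symmetric. If both thresholds vanish, (15) is immediate.

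For good $x$, define the trimmed cell
$$F_x=\{y\in A_x:\langle y-x,\nu_{xx_j}\rangle\le h_{xx_j}\text{ for all }j\},$$
which contains $x$. Apply Lemma 3 to $F_x-x$ with the frame of $x$, and denote the resulting objects by $W_x,c_x,r_x,\Pi_x$. Both $W_x$ and $|c_x|$ are $O(w)$. Since $|\nu_{xx_j}-\nu_j|\le Cw$, we have $3W_x\le\sum_jh_{xx_j}+Cw^2$.

Sum (15) over the ordered pairs of tame partners. All thresholds are nonnegative, so
$$\sum_{x\text{ tame}}\varepsilon_x\ge6\sum_{x\text{ good}}W_x-Cw^2n_0 .$$
Since $6/(4H)=2H$, (8) gives
$$\sum_{x\text{ tame}}\xi_x\ge2H\sum_{x\text{ good}}W_x-Cw^2n_0. \tag{17}$$

Let $f_x=\max\{0,1-\mu(F_x)/a\}\in[0,1]$ be the missing fraction of mass. Since $\mu$ has density at most $1$, Lemma 3 gives $Hw^2(1-f_x)\le HW_x^2-|r_x|^2$. Using $1-f_x\ge(1-f_x)^2$, we conclude that
$$s_x:=W_x-w(1-f_x)\in[0,Cw],\qquad|r_x|^2\le Cws_x. \tag{18}$$

*Step 4: Little mass is missing.* For good $x$, the definitions give
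$$f_x\le\Big|\frac{D(x)}a-1\Big|+\frac{\mu(B_x\setminus Z)}a+\sum_j\frac{\mu_Z(B_x\cap B_{x_j})}a+\sum_j\sqrt{b_{xx_j}} .$$
We bound the expected sum of each term over the good points.

1. By (9), (11) and the Cauchy–Schwarz inequality, the first term contributes at most $C\sqrt{n_0\Psi}$.

2. Each point of the plane lies in at most nine discs $B_x$ with $x\in U$. By (9), the second term contributes at most $C\Psi$.

3. Let $x,x'\in Z$ arrive at times $t,t'$. They can both belong to $U_0$ only if $x\not\sim x'$, and then with probability at most $e^{-a\max(t,t')/2}$. The integral of this bound over $t,t'$ is $8/a^2$. By the Mecke formula, the third term contributes at most $8T$.

4. The sets $A_{x_j}$ are disjoint. They do not meet $B_x$, because $x$ is a partner of each $x_j$. Hence
$$\sum_jb_{xx_j}\le a^{-2}\mu_Z^{\otimes2}\{(y,z):x\sim y,\ y\sim z,\ x\not\sim z\}.$$
By (11), the expected sum of the right side over $x\in U_0$ is at most $2T$. By Cauchy–Schwarz, the fourth term contributes at most $\sqrt{12n_0T}$.

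Together with (13), these bounds show that
$$\mathbb E\sum_{x\text{ good}}f_x\le C\big(Y+\sqrt{n_0Y}\big). \tag{19}$$

*Step 5: The area balance.* In (10), use (17) for the tame points and $\xi_x>32w$ for the $n_1$ points of large excess. Substitute $W_x=w-wf_x+s_x$, apply (14), and divide by $H$. Since $32/H-32>1$, we obtain
$$n_0(1+Cw^2)\ge(1+2w)|U|+wn_1+\sum_{x\text{ good}}s_x-32w|U\setminus U_0|-2w\sum_{x\text{ good}}f_x .$$
Take expectations and use (12) and (19). The two negative terms total at most
$$Cw\big(Y+\sqrt{n_0Y}\big)\le Y/2+Cw^2n_0 .$$
The term $Y/2$ is absorbed by the $Y$ in $\mathbb E|U|=\Phi+Y$. Hence, for an absolute constant $C_2$,
$$(1+2w)\Phi+\frac Y2+\mathbb E\Big[wn_1+\sum_{x\text{ good}}s_x\Big]\le n_0(1+C_2w^2). \tag{20}$$
In particular, $\Phi\le n_0(1-2w+(C_2+4)w^2)$. With $C_1=C_2+5$, this proves $\gamma\ge w$. Substituting (3) into (20) also gives
$$\frac Y2+\mathbb E\Big[wn_1+\sum_{x\text{ good}}s_x\Big]\le2\gamma wn_0. \tag{21}$$

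*Step 6: The hexagons.* If $\gamma>1$, the empty family suffices. Assume therefore that $w\le\gamma\le1$. Call a point *central* if it and its six partners are good. There are at least $n_g-16(|U|-n_g)$ central points, and $\mathbb E|U|\ge\Phi\ge(1-3w)n_0$. By (12), (14), (19) and (21), the expected number of central points is at least $(1-C\gamma)n_0$, and
$$\mathbb E\sum_{x\text{ good}}f_x\le C\gamma n_0,\qquad\mathbb E\sum_{x\text{ good}}\sqrt{s_x/w}\le C\sqrt\gamma\,n_0. \tag{22}$$

For good $x$, let $G_x$ be the regular hexagon of width $w$ with center $x+c_x$ whose side normals form the frame of $x$. There are at most $n_0$ such hexagons, and their centers are at least $1-Cw$ apart. By (8), $G_x$ is $Cw$-surrounded whenever $x$ is central.

Measured from $x+c_x$, the support values of $x+\Pi_x$ are $W_x/2+r_{x,j}$. By (18), they are at most $w/2+C\sqrt{ws_x}$. The part of $x+\Pi_x$ outside $G_x$ therefore has area at most $Cw\sqrt{ws_x}$. Since $F_x\subseteq x+\Pi_x$,
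$$\mu(G_x)\ge a\big(1-f_x-C\sqrt{s_x/w}\big).$$
Sum over the central points and use (22). The expected total is at least $an_0(1-C\sqrt\gamma)$, so some realization attains this value. ∎
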